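# CONTROLLABILITY OF HAMILTONIAN SYSTEMS WITHOUT POISSON STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control systems on a connected Poisson manifold are considered whose drift is Hamiltonian, with energy bounded below. Completeness, uniform bounds, and a uniform Lie algebra rank condition are assumed on the energy sublevel sets. Such a system is shown to be controllable by arbitrarily small controls if its bad brackets, in the sense of Sussmann, come from bounded Hamiltonians up to brackets of lower degree. No recurrence, invariant measure, or restriction on volume growth is needed. Applications are given to noncompact symmetry groups, to coverings, and to symplectic leaves that are not closed, together with counterexamples that delimit the results.

## 1. Introduction

Let $P$ be a connected Poisson manifold, for instance a symplectic manifold $M$, its quotient $M/G$ by a symmetry group, or a symplectic leaf of that quotient. A conservative system on $P$ driven by small external inputs has the form

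$$\dot x=X_H(x)+\sum_{i=1}^m g_i(x)u_i,\qquad u\in B:=[-\varepsilon,\varepsilon]^m. \tag{1.1}$$

Throughout, $\varepsilon>0$ is arbitrary and controls are piecewise constant. The system is *controllable* if every state can be steered to every other. It satisfies the *Lie algebra rank condition* (LARC) if the Lie algebra generated by $X_H,g_1,\dots,g_m$ spans every tangent space.

The classical passage from (LARC) to controllability is due to Lobry [11], Bonnard [3], and Lian, Wang, and Fu [10]. It requires the drift to be weakly positively Poisson stable (WPPS), that is, to have no wandering points. Manikonda and Krishnaprasad [13] and Birtea, Puta, and Ratiu [2] obtained (WPPS) for reduced systems from the Poincaré Recurrence Theorem. In [2] either the momentum map is proper, or $G$ is compact and there is a proper first integral. The return from $M/G$ to $M$, by a theorem of San Martin and Crouch [16], again uses compactness of $G$. Compactness plays the same role in Hairer [7] and Mandorino [12]. On noncompact phase spaces, on coverings, and on leaves that are not closed, (WPPS) is in general false.

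The purpose of this paper is to show that a lower bound on the energy can take the place of recurrence. The main result is Theorem 3.3. It assumes completeness, bounds, and (LARC) uniformly on the sublevel sets of $H$ (Definition 2.1), and a condition on the bad brackets (Definition 2.2). It gives controllability with a transfer time linear in the length of a path joining the two states inside a fixed sublevel set. Its consequences include the following.

(i) On a symplectic manifold, let $H$ be bounded below and let the $g_i$ preserve the symplectic form. Under the uniform hypotheses, and a bound on the form, (1.1) is controllable (Corollary 3.4).

(ii) Let any Lie group act properly by symmetries of the system, with reduced energy proper and bounded below. The *unreduced* system is controllable if the $g_i$ are Poisson vector fields and (LARC) holds, or if $X_H$ and the fields $\mathrm{ad}^k_{X_H}g_i$ span (Theorem 4.1).

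(iii) On a compact symplectic manifold, every homotopy class of paths is realized by following *forward in time* the flows of any finite family of Hamiltonians satisfying (LARC) (Corollary 4.2). For volume preserving fields this is false.

(iv) Let $H$ be proper and bounded below and let the controls be Hamiltonian. The system is controllable on each symplectic leaf on whose closure the Poisson tensor has constant rank and (LARC) holds leafwise. The leaf may be dense (Theorem 4.4).

Some condition on the bad brackets is necessary. Example 3 contains an $SL(2,\mathbb R)$-invariant system that meets all the other hypotheses and has a controllable reduction, yet is not controllable.

The closest earlier result for a drift with wandering points is that of Burago, Ivanov, and Novikov [4]; see also [8]. They prove controllability, with a time estimate, for bounded incompressible flows of small mean drift on $\mathbb R^n$, when the controls act in all directions. For underactuated systems, Kryzhevich and Stepanov [9] showed that chain recurrence of the drift together with (LARC) does not suffice.

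The proof has two parts. First, the system is shown to follow the flow of one autonomous Hamiltonian $K$, close to a multiple of $H$, with a uniform margin in all directions. Here we use the nilpotent approximation and the symmetrization of Sussmann [17], but we absorb the bad brackets into $K$ instead of requiring them to be neutralized. Second, if the reachable set stopped growing, an averaging in the manner of Conley [5] would produce a function $\sigma$ with bounded differential and $\{\sigma,K\}=-1$ along a level set. The flow of $\sigma$ would then push $K$ below its infimum. This is a classical version of Pauli's argument [15] that a semibounded Hamiltonian has no conjugate time observable.

## 2. Nilpotent approximation

This section states the hypotheses and collects the local tools. All data are smooth and paths are piecewise smooth. The Poisson tensor is $\Pi$, and $X_F(\varphi)=\{\varphi,F\}=\Pi(d\varphi,dF)$. On a symplectic manifold, $\iota_{X_F}\omega=dF$. We write $e^{tY}$ for the local flow of $Y$ and put
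$$P_E:=\{x\in P\mid H(x)\le E\}.$$

A *bracket* $b$ is a formal iterated commutator of letters $a_0,\dots,a_m$, the letters themselves included. Substituting $g_0:=X_H,g_1,\dots,g_m$ for the letters gives a vector field $g_b$. Choose positive integer weights $w_0,\dots,w_m$ with $w_0\le w_i$; unless stated otherwise they all equal $1$. The *degree* $|b|$ is the sum of the weights of the letters of $b$. Following [17], $b$ is *bad* if $a_0$ occurs in it an odd number of times and each other letter an even number of times.

**Definition 2.1.** *The system (1.1) is* tame at level $E$ *if there are a Riemannian metric on $P$ and an integer $r\ge\max w_i$ such that:*

*(T1) every path $[0,1)\to P_E$ of finite length converges in $P$;*

*(T2) $\Pi$, $dH$, and, for each bracket $b$, the tensors $g_b$ and $\nabla g_b$ are bounded on $P_E$;*

*(T3) for some $c>0$ and all $x\in P_E$, $\alpha\in T_x^*P$, one has $\sum_{|b|\le r}\alpha(g_b(x))^2\ge c|\alpha|^2$.*

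Here $\nabla$ is the Levi-Civita connection. The Riemannian distance is denoted by $d$.

**Definition 2.2.** *A system that is tame at level $E$ has* Hamiltonian bad brackets (HB) *at that level if for every bad bracket $b\ne a_0$*
$$g_b=X_{H_b}+\sum_{|b'|<|b|}f_{bb'}\,g_{b'}\quad\text{on }P_E, \tag{2.1}$$
*where $H_b\in C^\infty(P)$, and $H_b$, $X_{H_b}$, $\nabla X_{H_b}$, and the functions $f_{bb'}$ are bounded on $P_E$.*

**Remark 2.3.** By (T3), every vector $v$ at a point of $P_E$ can be written as
$$v=\sum_{|b|\le r}\lambda_b g_b,\qquad |\lambda_b|\le C|v|. \tag{2.2}$$
Thus (2.1) holds with $H_b=0$ whenever $|b|>r$, and only finitely many brackets need checking.

Suppose that (T3) holds using only $X_H$ and the fields $\mathrm{ad}_{X_H}^kg_i$, $0\le k\le k_0$. Take $w_0=1$, $w_i=k_0+1$ for $i\geq 1$, and $r=2k_0+1$. A bad bracket $b\ne a_0$ then either contains only $a_0$, so that $g_b=0$, or has degree greater than $r$. In this case (HB) holds with no further condition on the $g_i$.

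For the rest of the section the system is tame at level $E$. Let $\mathfrak n$ be the free Lie algebra on $a_0,\dots,a_m$ modulo the brackets of degree greater than $r$. As a vector space, we identify it with the span of the brackets of degree at most $r$, and we give it a Euclidean norm. Let $N$ be the simply connected nilpotent group of $\mathfrak n$, and put
$$\mathcal Y:=\Big\{a_0+\sum_{i=1}^m v_ia_i\ \Big|\ v\in B\Big\}\subset\mathfrak n .$$
The next lemma is Sussmann's symmetrization [17]. We include the proof.

**Lemma 2.4.** *There are $y_1,\dots,y_k\in\mathcal Y$ and $t^0\in(0,\infty)^k$ such that the map $\gamma(t):=\exp(t_1y_1)\cdots\exp(t_ky_k)$ is a submersion at $t^0$ and*
$$\gamma(t^0)=\exp z,\qquad z=\tau a_0+\sum_b c_b\,b,\qquad \tau>0, \tag{2.3}$$
*the sum being over bad brackets $b\neq a_0$ with $|b|\le r$.*

*Proof.* Let $S$ be the semigroup generated by the elements $\exp(ty)$, $t>0$, $y\in\mathcal Y$. Call $s\in S$ *regular* if it is the value of some product $\gamma$ as above at a point of $(0,\infty)^k$ where $\gamma$ is a submersion. Since $\mathcal Y$ generates $\mathfrak n$, regular elements exist by Krener's theorem (see the proof of Theorem 8.1 in [1]). If $s$ is regular and $s'\in S$, then $ss'$ is regular.

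Let $\Gamma$ be the finite group of automorphisms of $N$ given by sign changes of $a_1,\dots,a_m$. It preserves $S$. Let $N_j$ be the subgroup corresponding to the degrees $\ge j$, so that $N_j/N_{j+1}$ is central in $N/N_{j+1}$. If a regular $s$ is fixed by $\Gamma$ modulo $N_j$, then the elements $\lambda(s)$, $\lambda\in\Gamma$, commute modulo $N_{j+1}$. Their product, taken with $s$ first, is therefore regular and fixed by $\Gamma$ modulo $N_{j+1}$. Starting from $N_1=N$, we reach a regular $s$ fixed by $\Gamma$.

Let $\iota$ be the involutive antiautomorphism of $N$ fixing each $\exp(ta_i)$. It reverses the products defining $S$, so it preserves $S$, and it commutes with $\Gamma$. Hence $s\,\iota(s)=:\exp z$ is regular and is fixed by $\Gamma$ and by $\iota$.

On $\mathfrak n$, the map $\iota$ multiplies a bracket with $l$ letters by $(-1)^{l-1}$. Averaging over the group generated by $\Gamma$ and $\iota$ therefore fixes the bad brackets and annihilates the others. This gives (2.3), with $\tau=\sum_j t_j^0>0$. □

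For $0<\delta\le1$ and $y\in\mathfrak n$, let $y^\delta$ be the vector field obtained from $y$ by substituting $\delta^{w_i}g_i$ for $a_i$. By (T2), on $P_E$,
$$|y^\delta|+|\nabla y^\delta|\le C\delta|y|,\qquad \big|[y^\delta,\zeta^\delta]-[y,\zeta]^\delta\big|\le C\delta^{r+1}|y||\zeta|. \tag{2.4}$$
For $v\in T_xP$, $x\in P_E$, define
$$|v|_\delta:=\min\{|\zeta|\mid \zeta\in\mathfrak n,\ \zeta^\delta(x)=v\}.$$
This norm depends continuously on $x$, and (2.2) gives
$$|v|_\delta\le C\delta^{-r}|v|. \tag{2.5}$$
The length of a path in this norm is called its *$\delta$-length*.

**Lemma 2.5.** *Let $y,z_1(s),\dots,z_l(s)$ range over a fixed bounded subset of $\mathfrak n$, and assume that the integral curves occurring below exist and lie in $P_E$. The following hold with $C$ independent of $\delta$ and of the point $p$.*

*(i) For $0\le t\le1$ and $\zeta\in\mathfrak n$,*
$$\big|De^{ty^\delta}(\zeta^\delta(p))-(e^{-t\,\mathrm{ad}\,y}\zeta)^\delta(e^{ty^\delta}p)\big|\le C\delta^{r+1}|\zeta|.$$
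*In particular, $|De^{ty^\delta}v|_\delta\le C|v|_\delta$.*

*(ii) Let $\psi(s)=\exp z_1(s)\cdots\exp z_l(s)$ and $\Psi(s)=e^{z_l(s)^\delta}\circ\dots\circ e^{z_1(s)^\delta}(p)$, with $z_j$ smooth in $s$. Then*
$$\big|\dot\Psi-(\psi^{-1}\dot\psi)^\delta(\Psi)\big|_\delta\le C\delta\sum_j|\dot z_j|.$$

*Proof.* (i) Put $Y=y^\delta$ and $\zeta(s)=e^{-s\,\mathrm{ad}\,y}\zeta$. By (2.4) and Gronwall's inequality, the differential of the flow of $Y$ has norm at most $e^{C\delta}$ along the curve. The two vectors being compared are the values at $s=0$ and $s=t$ of $De^{(t-s)Y}\big(\zeta(s)^\delta(e^{sY}p)\big)$. The derivative of this expression in $s$ is
$$De^{(t-s)Y}\Big(\big([Y,\zeta(s)^\delta]-[y,\zeta(s)]^\delta\big)(e^{sY}p)\Big),$$
which is $O(\delta^{r+1}|\zeta|)$ by (2.4). The last assertion of (i) follows from (2.5).

(ii) Write $Z_j=z_j^\delta$. The variation of constants formula, on $P$ and on $N$, gives
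$$\dot\Psi=\sum_j\Big(e^{Z_l}_*\cdots e^{Z_{j+1}}_*\int_0^1e^{tZ_j}_*\dot Z_j\,dt\Big)(\Psi),$$
$$\psi^{-1}\dot\psi=\sum_je^{-\mathrm{ad}\,z_l}\cdots e^{-\mathrm{ad}\,z_{j+1}}\int_0^1e^{-t\,\mathrm{ad}\,z_j}\dot z_j\,dt .$$
Applying (i) to each push-forward bounds the difference by $C\delta^{r+1}\sum|\dot z_j|$ in the Riemannian norm. Now use (2.5). □

## 3. Controllability without Poisson stability

In Proposition 3.1 and Lemma 3.2 we assume that $H$ is bounded below and that (1.1) is tame and satisfies (HB) at level $E$. We fix $E_0<E$. To *steer* will mean to do so by a trajectory of (1.1) lying in $P_E$.

**Proposition 3.1.** *There are a function $K\in C^\infty(P)$, an open set $W$ with $P_{E_0}\subset W\subset P_E$, and constants $\eta>0$ and $n_0\in\mathbb N$ with the following properties.*

*(i) $K$, $X_K$, and $\nabla X_K$ are bounded on $W$. Every path $[0,s_*)\to W$ of finite length along which $K$ is nonincreasing converges in $W$. In particular, $X_K$ has a complete flow $\Phi_t$ on $W$.*

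*(ii) If $x\in W$, $d(p,x)<\eta$, and $d(q,\Phi_1x)<\eta$, then $p$ can be steered to $q$ in time at most $1$.*

*(iii) Every open ball of radius $\eta$ centered in $W$ is covered by $n_0$ sets of diameter less than $\eta/4$.*

*Proof.* Take $\gamma,t^0,z$ from Lemma 2.4, and let $\kappa=(E-E_0)/5$. For a small $\delta$, to be fixed at the end, define
$$K:=\tau\delta^{w_0}H+\sum_bc_b\delta^{|b|}H_b,\qquad \eta:=\delta^{r+1},$$
$$W:=\{H<E\}\cap\{K<\tau\delta^{w_0}(E_0+2\kappa)\}.$$
All brackets in the sum have $|b|>w_0$. So for small $\delta$ we have $|K/(\tau\delta^{w_0})-H|\le\kappa$ on $P_E$, and hence
$$P_{E_0}\subset W\subset P_{E_0+3\kappa}.$$
Since $H$ is bounded below, $K$ is bounded on $W$. Also $|X_K|+|\nabla X_K|\le C\delta$ on $P_E$. A path as in (i) converges in $P$ by (T1), and its limit satisfies both inequalities defining $W$. This proves (i).

Comparing (2.1) with (2.3), we find on $P_E$
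$$z^\delta-X_K=\sum_b\sum_{|b'|<|b|}c_bf_{bb'}\,\delta^{|b|-|b'|}\,(b')^\delta,\qquad\text{so}\qquad |z^\delta-X_K|_\delta\le C\delta. \tag{3.1}$$

Let $x,p,q$ be as in (ii). Each integral curve used below is reached from $x$ by a bounded number of arcs of length $O(\delta)$. Since $dH$ is bounded on $P_E$, for small $\delta$ these arcs stay in $\{H<E\}$, and by (T1) the integral curves exist. We also write $\Phi_t$ for the local flow of $X_K$ outside $W$. All constants are independent of $\delta,x,p,q$.

*Step 1: paths of small $\delta$-length lift.* Choose a closed ball $Q\subset(0,\infty)^k$, with center $t^0$ and radius $\rho$, on which $\gamma$ is a submersion. Put
$$F(t):=e^{t_ky_k^\delta}\circ\dots\circ e^{t_1y_1^\delta}(p),\qquad t\in Q.$$
Because $w_i\ge w_0$, each $y_j^\delta$ is $\delta^{w_0}$ times an admissible vector field of (1.1). So $p$ can be steered to $F(t)$ in time $\delta^{w_0}\sum t_j$, which is at most $1$ for small $\delta$.

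Given $v\in T_{F(t)}P$, let $\zeta\in\mathfrak n$ be the shortest element with $\zeta^\delta(F(t))=v$. Let $Rv\in\mathbb R^k$ be the shortest vector with $\gamma(t)^{-1}D_t\gamma(Rv)=\zeta$. Then $R$ is linear and $|Rv|\le C|v|_\delta$. By Lemma 2.5(ii),
$$|D_tF(Rv)-v|_\delta\le C\delta|v|_\delta .$$
For small $\delta$ it follows that $D_tF$ is onto, and that its right inverse with values in $(\ker D_tF)^\perp$ has norm at most a constant $C_1$ with respect to $|\cdot|_\delta$.

Use these right inverses to lift, from $t^0$, a path in $P_E$ that starts at $F(t^0)$ and has $\delta$-length less than $\rho/C_1$. The lift has length less than $\rho$. It therefore stays in a compact part of the interior of $Q$ and exists to the end. Thus the endpoint of the path lies in $F(Q)$.

*Step 2: $F(t^0)$ is joined to $q$ by a path of $\delta$-length $O(\delta)$.* The path has three pieces.

Let $\Lambda_s$ be the endomorphism of $\mathfrak n$ multiplying each bracket $b$ by $s^{|b|}$. Apply Lemma 2.5(ii), for $0\le s\le 1$, to the $k+2$ exponents
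$$\Lambda_s(t_1^0y_1),\ \dots,\ \Lambda_s(t^0_ky_k),\ -\Lambda_sz,\ z .$$
By (2.3), $\psi(s)=\exp z$ is constant. So $\Psi$ has $\delta$-length $O(\delta)$, and it joins $\Psi(1)=F(t^0)$ to $\Psi(0)=e^{z^\delta}p$.

Next, the path $s\mapsto e^{(1-s)z^\delta}(\Phi_sp)$ joins $e^{z^\delta}p$ to $\Phi_1p$. Its velocity is $De^{(1-s)z^\delta}\big((X_K-z^\delta)(\Phi_sp)\big)$. By (3.1) and Lemma 2.5(i), its $\delta$-length is $O(\delta)$.

Finally, take the image under $\Phi_1$ of a path of length less than $\eta$ from $p$ to $x$, followed by a path of length less than $\eta$ from $\Phi_1x$ to $q$. For small $\delta$ the total length is at most $3\eta$. By (2.5) the $\delta$-length is $O(\delta)$.

For small $\delta$, Steps 1 and 2 give $q\in F(Q)$, which proves (ii). Moreover, $F$ is $1$-Lipschitz for small $\delta$, by (2.4). Since $\Phi_1(W)=W$, every ball of radius $\eta$ centered in $W$ lies in a $1$-Lipschitz image of $Q$. Fixing $\delta$, we obtain (iii). □

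Let $v_0>0$ be a bound for $|X_K|$ on $W$. For $x\in W$, let $W(x,R)$ be the set of endpoints of paths in $W$ that start at $x$ and have length at most $R$.

**Lemma 3.2.** *(i) There is $T>0$ such that if $x\in W$, $d(p,x)<\eta$, and $t\ge T$, then $p$ can be steered to $\Phi_tx$ in time at most $t$.*

*(ii) For each $R$ there is $\nu(R)\in\mathbb N$ such that every $W(x,R)$ is covered by $\nu(R)$ sets of diameter less than $\eta/4$.*

*Proof.* (i) Take an integer $T>v_0/\eta$. For $t\ge T$, let $l=\lfloor t\rfloor$ and $x_j=\Phi_{jt/l}\,x$. Then $d(x_{j+1},\Phi_1x_j)\le v_0/l<\eta$. By Proposition 3.1(ii) we can steer $p\to x_1\to\dots\to x_l=\Phi_tx$ in time at most $l$.

(ii) Suppose $W(x,R)$ is covered by $\nu$ such sets. Then $W(x,R+\eta/2)$ lies in $\nu$ balls of radius $\eta$ centered in $W$, so it is covered by $n_0\nu$ such sets. Argue by induction from $R=0$. □

We can now prove the main result.

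**Theorem 3.3.** *Let $H$ be bounded below, and let (1.1) be tame and satisfy (HB) at level $E$. For every $E_0<E$ and every $\varepsilon>0$ there is a constant $C$ with the following property. If $x$ and $y$ are joined by a path of length $\ell$ in $P_{E_0}$, then some trajectory of (1.1) lying in $P_E$ goes from $x$ to $y$ in time at most $C(1+\ell)$.*

*In particular, if the hypotheses hold at arbitrarily high levels, then (1.1) is controllable for every $\varepsilon>0$.*

*Proof.* By subdividing the path, it suffices to find a uniform bound on the time when $\ell\le1$. Let $A_n$ be the set of points to which $x$ can be steered in time at most $4Tn$. These sets increase with $n$ and contain $x$. By Lemma 3.2(i),
$$p\in W,\quad d(p,A_n)<\eta,\quad T\le t\le4T\quad\Longrightarrow\quad\Phi_tp\in A_{n+1}. \tag{3.2}$$
The strategy is to show that $A_n$ must grow by a definite amount near $x$ as long as it misses $y$.

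On any Riemannian manifold, a $1$-Lipschitz function can be uniformly approximated by smooth functions whose differential has norm at most $2$ (see [6]). Approximate $d(\cdot,A_n)$ in this way within $\eta/8$ and compose with a cutoff. We obtain a smooth $\theta:P\to[0,1]$ with $|d\theta|\le6/\eta$ such that
$$\theta=0\ \text{ where } d(\cdot,A_n)\le\eta/4,\qquad\theta=1\ \text{ where } d(\cdot,A_n)\ge\eta .$$
Define
$$\sigma(p):=\int_0^{3T}\theta(\Phi_tp)\,dt,\qquad p\in W .$$
Since $\nabla X_K$ and $\Pi$ are bounded on $W$, we have $|X_\sigma|\le v_1$ on $W$, with $v_1$ independent of $n$ and $x$. Put
$$\Delta:=1+\sup_WK-\inf_WK,\qquad R_1:=1+4Tv_0+v_1\Delta,\qquad R:=R_1+3Tv_0 .$$

*Claim. If $y\notin A_{n+1}$, there is a point $p_n\in A_{n+1}\cap W(x,R)$ with $d(p_n,A_n)>\eta/4$.*

Suppose not. Then $\theta=0$ on $A_{n+1}\cap W(x,R)$. By (3.2), for $p\in W(x,R_1)$ and $t,t'\in[0,3T]$ with $t'\ge t+T$,
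$$\theta(\Phi_tp)<1\quad\Longrightarrow\quad\theta(\Phi_{t'}p)=0 .$$
Consequently $\theta(p)<1$ implies $\sigma(p)\le T$, and $\theta(\Phi_{3T}p)>0$ implies $\sigma(p)\ge2T$. Therefore
$$\{\sigma,K\}(p)=\theta(\Phi_{3T}p)-\theta(p)=-1\quad\text{if } p\in W(x,R_1)\text{ and } T<\sigma(p)<2T. \tag{3.3}$$

Since $\theta(x)=0$, we have $\sigma(x)\le T$. Since $y\notin A_{n+1}$, (3.2) shows that $\theta(\Phi_{-t}y)=1$ for $T\le t\le4T$, so $\sigma(\Phi_{-4T}y)=3T$. Follow the given path from $x$ to $y$ and then the orbit from $y$ back to $\Phi_{-4T}y$. On the way there is a point $q\in W(x,1+4Tv_0)$ with $\sigma(q)=3T/2$.

Let $c(s)$ be the integral curve of $-X_\sigma$ in $W$ with $c(0)=q$. The function $\sigma$ is constant along $c$. As long as $c$ is defined and $0\le s\le\Delta$, we have $c(s)\in W(x,R_1)$, so (3.3) gives
$$\frac{d}{ds}K(c(s))=-\{K,\sigma\}(c(s))=-1 .$$
By Proposition 3.1(i), $c$ is then defined on all of $[0,\Delta]$. Hence $K(c(\Delta))=K(q)-\Delta<\inf_WK$, which is absurd. The claim is proved.

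Now let $\nu=\nu(R)$ and suppose that $y\notin A_{\nu+1}$. The claim gives points $p_0,\dots,p_\nu\in W(x,R)$. For $j<n$ we have $p_j\in A_n$, so their mutual distances exceed $\eta/4$. This contradicts Lemma 3.2(ii). Thus $x$ can be steered to $y$ in time at most $4T(\nu+1)$.

The last assertion follows because any two points of $P$ are joined by a path, and $H$ is bounded on that path. □

**Corollary 3.4.** *Let $P=(M,\omega)$ be symplectic, let $H$ be bounded below, and let the $g_i$ preserve $\omega$. Suppose that (1.1) is tame at every level $E$ for a metric in which $\omega$ is bounded on $P_E$. Then (1.1) is controllable for every $\varepsilon>0$.*

*Proof.* All the $g_b$ preserve $\omega$. Hence $[g_b,g_{b'}]$ is the Hamiltonian vector field of $\omega(g_{b'},g_b)$, which is bounded on $P_E$. So (HB) holds with all coefficients $f$ equal to zero. □

**Remark 3.5.** The linear time bound cannot be improved in order, since admissible velocities are bounded on $P_E$. The proof of Theorem 3.3 uses the skew symmetry of $\Pi$ but not the Jacobi identity, so the theorem also holds for almost Poisson brackets.

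## 4. Symmetry, coverings, and symplectic leaves

In the situations of this section the uniform hypotheses follow from pointwise ones. We begin with the unreduced system. The group may be noncompact, nonunimodular, or discrete, and the action need not be free.

**Theorem 4.1.** *Let a Lie group $G$ act properly on $P$, preserving $\Pi$, $H$, and the $g_i$. Suppose that the function induced by $H$ on $P/G$ is proper and bounded below. Then (1.1) is controllable on $P$, for every $\varepsilon>0$, in each of the following cases:*

*(a) the $g_i$ are Poisson vector fields and (LARC) holds;*

*(b) $X_H$ and the fields $\mathrm{ad}^k_{X_H}g_i$, $k\geq 0$, span every tangent space.*

*Proof.* A proper action preserves some Riemannian metric [14]. For each $E$ there is a compact set $Z$ with $P_E=G\cdot Z$. The closed balls of some fixed radius centered in $Z$ are compact, hence so are those centered in $P_E$. This gives (T1). Invariant tensors are bounded on $P_E$, which gives (T2). Finitely many brackets span along $Z$, so (T3) follows by compactness and invariance.

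In case (b), condition (HB) follows from Remark 2.3. In case (a), we use the identity $[Y,X_F]=X_{Y(F)}$, valid for every Poisson vector field $Y$. By induction, each $g_b$ in which $a_0$ occurs is the Hamiltonian vector field of an invariant function, so (HB) holds. Now apply Theorem 3.3. □

**Corollary 4.2.** *Let $Y_1,\dots,Y_m$ be symplectic vector fields on a compact connected symplectic manifold $M$ whose Lie algebra spans every tangent space. Suppose that $\sum\lambda_iY_i$ is Hamiltonian for some $\lambda_1,\dots,\lambda_m>0$; this holds if all $Y_i$ are Hamiltonian. Then every path in $M$ is homotopic, with fixed endpoints, to a finite concatenation of integral curves of the $Y_i$, each traversed forward in time.*

*Proof.* Lift the data to the universal cover. Apply Theorem 4.1(a) with $G=\pi_1(M)$, $X_H=\sum\lambda_iY_i$, $g_i=Y_i$, and $\varepsilon<\min\lambda_i$. All admissible vector fields are positive combinations of the $Y_i$. By the Trotter product formula, the set reached from any point by forward concatenations is therefore dense in the cover. By Krener's theorem [1, Theorem 8.1], applied to the $-Y_i$, the set of points from which a given target is reached has nonempty interior. The two sets meet. So any two points of the cover are joined by a forward concatenation, which is the assertion. □

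**Remark 4.3.** Take $G$ trivial in Theorem 4.1(b), with fields $g_i$ spanning $TP$. The trajectories given by Theorem 3.3 stay in a compact set independent of $\varepsilon$. It follows that on any connected Poisson manifold the flow of a Hamiltonian that is proper and bounded below is chain transitive. It need not be (WPPS); see Example 1.

When the control fields are Hamiltonian, trajectories cannot leave a symplectic leaf, and the leaf is the natural state space.

**Theorem 4.4.** *Let $H:P\to\mathbb R$ be proper and bounded below, let $g_i=X_{H_i}$, and let $L$ be a symplectic leaf. Suppose that $\Pi$ has constant rank on the closure $\overline L$, and that at each point of $\overline L$ the fields $g_b$ span the tangent space of the leaf through that point. Then (1.1) is controllable on $L$ for every $\varepsilon>0$.*

*Proof.* We apply Theorem 3.3 to $L$, with its own manifold topology and the metric induced by any metric on $P$. The set $P_E$ is compact, and the Levi-Civita connection of $L$ is the tangential part of that of $P$. This gives (T2). Every $g_b$ is Hamiltonian, with Hamiltonian defined on all of $P$, which gives (HB). Over the compact set $\overline L\cap P_E$ the tangent spaces to the leaves form a continuous vector bundle, spanned by finitely many $g_b$. This gives (T3).

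For (T1), let $c$ be a path of finite length in $L\cap P_E$. It converges in $P$ to some $q\in\overline L$. By Weinstein's splitting theorem [18], a neighborhood of $q$ is a Poisson product $U\times V$, where $U$ is a symplectic ball and the Poisson tensor of $V$ vanishes at the component $q_V$ of $q$. The rank hypothesis gives $\dim U=\dim L$.

At every point of $L$ in this neighborhood, the Poisson tensor of $V$ must then vanish, and $L$ is tangent to the factor $U$. So the $V$-component of the tail of $c$ is constant, hence equal to $q_V$. The tail thus lies in $U\times\{q_V\}$, which is an open subset of the leaf through $q$. That leaf is therefore $L$, and $c$ converges to $q$ in $L$. □

**Remark 4.5.** In the setting of [2], $P=M/G$ for a free proper action with equivariant momentum map $J$, and the leaves are the components of the reduced spaces $M_\mu$. The rank of $\Pi$ at the orbit of $x$ is $\dim M-\dim G-\dim G_{J(x)}$. So the constant rank hypothesis holds whenever all coadjoint orbits in $\overline{\mathcal O_\mu}$ have the same dimension. The group need not be compact, $J$ need not be proper, and $\mathcal O_\mu$ need not be locally closed.

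## 5. Examples

The first two examples illustrate the theory. The third shows that the main hypotheses cannot be dropped.

**Example 1.** Let $\Sigma$ be a closed symplectic surface of genus at least $2$. Let $(H,H_1):\Sigma\to\mathbb R^2$ have only folds and cusps as singularities, which is the generic case [19], and put $g_1=X_{H_1}$.

Then (LARC) holds. This is clear at regular points. At a singular point, name the two functions $F,F'$ so that $dF\neq0$, and let $\lambda=\{F',F\}$. The field $X_F$ spans the kernel of the map along the singular set $\{\lambda=0\}$. At a fold $X_F\lambda\ne0$, so $X_F$ and $X_\lambda$ are independent. At a cusp $X_F^2\lambda\ne0$, so $X_F$ and $X_{\{\lambda,F\}}$ are independent.

Bad brackets can be true local obstructions here. For the cusp $H=qp+q^3$, $H_1=p$ in Darboux coordinates, one has $\dot p=-p-3q^2$. Inside the chart no trajectory passes from $p<0$ to $p>0$.

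Nevertheless, by Theorem 4.1(a), the single-input system lifted to the hyperbolic plane $\widetilde\Sigma$ is controllable. Consider also
$$P=(\widetilde\Sigma\times S^1)/\pi_1(\Sigma),$$
where $\pi_1(\Sigma)$ acts on the circle at infinity. This is a compact regular Poisson manifold whose leaves cover $\Sigma$ and are all dense. By Theorem 4.4 the lifted system is controllable on each leaf.

If $H$ is a Morse function with distinct critical values, some annulus in $\Sigma$ is filled with noncontractible periodic orbits. Their holonomy on $S^1$ has one attracting and one repelling fixed point. The drift then has open sets of wandering points, both in $\widetilde\Sigma$ and in $P$.

**Example 2.** Consider a chain of $n$ charged particles in hyperbolic space $\mathbb H^d$, of which only the first is pushed. Regard $\mathbb H^d$ as a solvable Lie group with a left invariant orthonormal frame, and let $p_j\in\mathbb R^d$ be the momentum of particle $j$ in this frame. Let the potential $V$ and the components of a closed two-form $\beta$ be bounded, together with all their derivatives along the frame. On $(T^*\mathbb H^d)^n$, with the canonical form twisted by $\beta$ on each factor, take
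$$H=\sum_{j=1}^n\Big(\tfrac12|p_j|^2+V(q_j)\Big)+\sum_{j=1}^{n-1}\cosh \operatorname{dist}(q_j,q_{j+1}),\qquad g_i=\frac{\partial}{\partial p_{1,i}},\quad i=1,\dots,d .$$
In general this system has no symmetry and is not reversible. For $d\geq 2$ its high energy sublevel sets have exponential volume growth.

Use the product metric of $(\mathbb H^d\times\mathbb R^d)^n$, which is complete. On a sublevel set the momenta and the distances between neighbors are bounded, and (T2) follows.

Order the frame in blocks $p_1,q_1,\dots,p_n,q_n$. Bracketing with $X_H$ advances by at most one block. Up to sign, the induced map $p_j\to q_j$ is the identity, and the induced map $q_j\to p_{j+1}$ is the mixed Hessian of $\cosh\operatorname{dist}$. In the hyperboloid model this Hessian is, up to sign, the Minkowski pairing of $q_j^\perp$ with $q_{j+1}^\perp$. It is nondegenerate, and by homogeneity it is uniformly so at bounded distance.

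Hence the fields $\mathrm{ad}_{X_H}^kg_i$, $k\le2n-1$, satisfy (T3). By Remark 2.3 and Theorem 3.3, an arbitrarily weak force on the first particle steers the whole chain between any two states.

**Example 3.** *(a) The lower bound on $H$.* On $\mathbb R^2$ take $H=p$, $g_1=\partial_q$, $g_2=\partial_p$. All other hypotheses of Corollary 3.4 hold, but $\dot q>0$ if $\varepsilon<1$.

*(b) Uniformity in (T3).* On $\mathbb R^2$ take $H=p^2/2$ and the Hamiltonian field $g_1=(1+q^2)^{-1}\partial_p$. Then (T1), (T2), and (LARC) hold. While $p>0$, the control changes the energy by at most $\pi\varepsilon$. So a sufficiently fast particle never turns back.

*(c) Condition (HB).* Let $M=SL(2,\mathbb R)\times\mathbb R$, with points $(h,s)$, and let $\langle\xi,\xi'\rangle=\frac12\operatorname{tr}\xi\xi'$. Put
$$n(s)=\frac1{\sqrt{1+s^2}}\begin{bmatrix}1&s\\ s&-1\end{bmatrix},\qquad\mu(s)=e^sn(s),\qquad\omega=-d\langle\mu(s),h^{-1}dh\rangle .$$
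In the left trivialization, with $\mu_s=d\mu/ds$,
$$\omega\big((\xi,\alpha),(\xi',\alpha')\big)=\langle\mu,[\xi,\xi']\rangle+\alpha'\langle\mu_s,\xi\rangle-\alpha\langle\mu_s,\xi'\rangle .$$
The centralizer of $\mu$ is $\mathbb Rn$ and $\langle\mu_s,n\rangle=e^s$, so $\omega$ is symplectic. The left action of $SL(2,\mathbb R)$ is free and proper and has an equivariant momentum map. For $H=s^2/2$ and $g_1=\partial_s$, the system is
$$\dot h=se^{-s}\,h\,n(s),\qquad\dot s=u .$$
By analyticity, the derivatives of $se^{-s}n(s)$ at any point span the traceless symmetric matrices, and these generate $\mathfrak{sl}(2,\mathbb R)$. So (LARC) holds, and the system is tame at every level by the proof of Theorem 4.1. The reduced system $\dot s=u$ is controllable.

However, the off-diagonal entries of $se^{-s}n(s)$ are nonnegative. Hence only matrices with nonnegative entries are reached from $h=I$, whatever the value of $\varepsilon$.

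*(d) Constant rank in Theorem 4.4.* On $\mathbb R^2$ with $\{x,y\}=y$, take $H=(x^2+y^2)/2$, $H_1=x$, and $H_2=y$. The control fields span the tangent space of every leaf, and
$$\frac{d}{dt}(x-y)=y\,(x+y+u_1+u_2).$$
So, for every $\varepsilon$, the part of the leaf $\{y>0\}$ where $x-y\ge2\varepsilon$ is forward invariant.

*(e) The symplectic structure in Corollary 4.2.* On a compact quotient $\Gamma\backslash SL(2,\mathbb R)$ by a lattice, take the left invariant fields given by the two off-diagonal matrix units. They satisfy (LARC) and preserve volume. Being brackets of divergence free fields, they also have zero flux. On the cover $SL(2,\mathbb R)$, their forward trajectories from $I$ consist of matrices with nonnegative entries. So Corollary 4.2 has no analogue for exact volume preserving fields, although the Poincaré Recurrence Theorem applies to them on the compact quotient.
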